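# Byzantine Robustness with Partial Participation Needs Local Training: About $\kappa^{1/3}$ Local Steps Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated optimization of smooth, strongly convex losses with condition number $\kappa$ when three difficulties occur together. Clients are sampled from a large population of size $M$, a constant fraction of them is Byzantine, and no uniform bound on heterogeneity is assumed. We show that the number $K$ of local steps then has a threshold at $\kappa^{1/3}$, up to logarithmic factors.

Below the threshold, every method needs either superpolynomially many participations or repeated passes over the whole population. This holds even if all regular clients share a minimizer and the attack is plain data poisoning. For $K=1$ the bound is $\min\{\widetilde\Omega(M\kappa^{1/3}),\exp(\Omega(\kappa^{1/4}))\}$, whereas $\widetilde O(\kappa)$ participations suffice without an attack.

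At the threshold, a new method with a learned matrix stepsize converges linearly for every Byzantine fraction below $1/2$. Its limiting error depends on heterogeneity only at the optimum. The two results also determine the total gradient complexity against an adaptive adversary: it is $\widetilde\Theta(M\kappa^{1/3})$ for $\kappa^{1/3}\le M\le\kappa^{O(1)}$.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1{|\mathcal G|}\sum_{m\in\mathcal G}f_m(x),$$
where $\mathcal G\subseteq[M]$ is an unknown set of regular clients. The other clients, at most $\delta M$ of them, are Byzantine and may send arbitrary messages. Each regular loss is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. Our starting point is the thesis of Malinovskii [1], which develops two lines of work separately.

### 1.1 Local training

Without Byzantine clients, ProxSkip [1, Chapter 2] needs $\widetilde O(\sqrt\kappa)$ communication rounds. With one sampled client per round, 5GCS [1, Chapter 4] needs $\widetilde O(M+\sqrt{M\kappa})$ rounds. Neither result restricts heterogeneity.

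Both rates are also attained without local steps, by Nesterov's method and by accelerated incremental methods [2]. In this theory, local training is one way to accelerate, and it can be avoided.

### 1.2 Byzantine robustness and partial participation

Byz-VR-MARINA-PP [1, Chapter 7] tolerates Byzantine clients under partial participation and takes no local steps. Like much of the literature [3], its main theorems assume that the variance of the regular gradients is bounded at every point. Even quadratics with different Hessians violate this assumption.

A common relaxation bounds the variance by $G^2+B^2\|\nabla f(x)\|^2$ [4, 5]. The resulting guarantees require $\delta=O(1/B^2)$. In our class $B^2$ can be of order $\kappa$, so they cover only $\delta=O(1/\kappa)$.

### 1.3 The open problem

There is a costly way to drop these assumptions. Each sampled client minimizes its own loss with $\widetilde O(\sqrt\kappa)$ local steps, and the server takes a median of the results, as in [6]. This suggests the following question.

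> *Can Byzantine robustness and partial participation be combined under arbitrary heterogeneity without local training? If not, how much local training is needed?*

## 2 Contributions

Throughout this section, $\delta\in(0,1/2)$ is fixed.

◇ **Local training is necessary.** A method that evaluates fewer than about $\kappa^{1/3}$ gradients per client cannot even halve its initial distance to the solution with polynomially many clients (Theorem 1). The bound allows any aggregation rule, momentum, variance reduction, memory and message size.

◇ **About $\kappa^{1/3}$ local steps are sufficient.** We propose Byz-LAMP (local training with an adaptive matrix prox), which samples one stateless client per round (Theorem 2). Each client does polynomially less work than it would need to minimize its own loss.

◇ **The total cost of an adaptive adversary.** If clients can be corrupted during the run, $\widetilde\Theta(M\kappa^{1/3})$ gradient evaluations are necessary and sufficient for $\kappa^{1/3}\le M\le\kappa^{O(1)}$ (Corollary 3). For $M\gg\kappa^{1/3}$ this lies strictly between the randomized and deterministic complexities of finite sums, $M+\sqrt{M\kappa}$ and $M\sqrt\kappa$ [7].

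**Table 1.** Cost of halving the distance to the solution under uniform sampling, when the regular clients share a minimizer.

| Method | Byzantine clients? | Local steps | Participations |
|---|---|---|---|
| SGD [8] | no | $1$ | $O(\kappa)$ |
| Median of local solutions | yes | $\widetilde O(\kappa^{1/2})$ | $O(1)$ |
| **Byz-LAMP** | yes | $\widetilde O(\kappa^{1/3})$ | $\widetilde O(\kappa^{1/3})$ |
| **Any method** | yes | $\kappa^{1/3-a}$, $a>0$ | $\ge\min\{M,\ e^{\Omega(\kappa^{3a/4})}\}$ |
| **Any method** | yes | $1$ | $\ge\min\{\widetilde\Omega(M\kappa^{1/3}),\ e^{\Omega(\kappa^{1/4})}\}$ |

### 2.1 Related work

The lower bounds in [3, 4] show that certain errors are unavoidable at any cost. In our hard instances the solution can be recovered to any accuracy, and the obstacle is the work done per client. The construction uses staggered affine pieces and local smoothing, as in [9]. It plants a minimizer through the conjugate function, in the spirit of smooth convex interpolation [10].

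The closest ancestor of our method is due to Charikar, Steinhardt and Valiant [11], who confine local copies of the model to an ellipsoid of small trace. They assume a gradient covariance bound at every point and have repeated access to all losses. We learn the ellipsoid online by matrix multiplicative weights [12], a tool used for robust mean estimation in [13].

Our local solver combines Lan's accelerated level method [14] with a regularized version of the Steiner point argument of Bubeck et al. [15]. Related gains from thin feasible sets are studied in [16]. We claim no novelty for the exponent in the local solver taken on its own.

## 3 Preliminaries

**Assumption 1.** For every $m\in\mathcal G$, the function $f_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa\ge2$.

Let $x^\star$ minimize $f$ and put $g_m:=\nabla f_m(x^\star)$. Define
$$\Sigma:=\frac1{|\mathcal G|}\sum_{m\in\mathcal G}g_mg_m^\top,\qquad \sigma_\star^2:=\|\Sigma\|,\qquad\zeta_\star^2:=\operatorname{tr}\Sigma .$$
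These quantities are always finite, and $\sigma_\star^2\le\zeta_\star^2\le M\sigma_\star^2$. They vanish exactly when the regular clients share a minimizer. For $Y\succeq0$ we write $\|h\|_Y^2:=h^\top Yh$.

**Cost.** A *call* evaluates one client's loss and gradient at one point. A *participation* with $K$ local steps allows that client $K$ calls. In the lower bounds, each query point may depend on everything that any party has seen so far.

**Adversaries.** A *static* adversary controls $[M]\setminus\mathcal G$. An *adaptive* adversary may also capture regular clients at any moment, as long as it controls at most $\delta M$ clients in total. Both know all losses and the whole past, but not future random draws.

## 4 Lower Bounds

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2)$ and $R>0$, and let $M,K\ge1$ and $Q\ge2$ be integers with*
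$$\kappa\ \ge\ C\,\delta^{-2}\,(K+\log Q)^3\log Q .$$
*Consider a randomized method that starts at $x^0$, makes at most $Q$ calls and outputs $\hat x$. Suppose that either*

*(a) it makes at most $K$ calls to each client, and the adversary is static; or*

*(b) $Q\le\delta MK/2$, and the adversary is adaptive.*

*Then there is an instance satisfying Assumption 1, with $\zeta_\star=0$ and $\|x^0-x^\star\|=R$, on which $\|\hat x-x^\star\|\ge R/2$ with probability at least $3/4$. Its dimension is $O(\delta^{-1}(K+\log Q)\log Q)$. In case (a), the Byzantine clients follow the protocol with fixed $L$-smooth, $\mu$-strongly convex losses.*

The proof is in Appendix A. Informally, the solution is one of exponentially many candidates. A regular client reveals $K$ cutting planes, and each may be wrong for only a $\delta/K$ fraction of the candidates. This forces slopes of order $K/\delta$. To be revealed one at a time, the planes are spaced $1/K$ apart. Smoothing them then costs curvature of order $(K/\delta)^2\cdot K$.

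**Corollary 1 (Uniform sampling).** *Let cohorts of prescribed sizes be sampled uniformly and independently, with $P\ge2$ participations in total and $K$ local steps in each. Suppose a method achieves $\|\hat x-x^\star\|<R/2$ with probability at least $1/2$ on all instances with $\zeta_\star=0$, against a static adversary. Then, with $Q=KP$ and an absolute constant $c>0$,*
$$K\left(\frac PM+\log Q\right)(\log Q)^{1/3}\ \ge\ c\,(\delta^2\kappa)^{1/3}.$$

*Proof.* Fix one participation. The number of other participations of the same client is a sum of independent indicators with mean at most $P/M$. By Chernoff's bound, it reaches $t:=6P/M+\log_2(10P)$ with probability at most $2^{-t}\le1/(10P)$.

Hence, with probability at least $9/10$, no client receives more than $K':=K\lceil t+1\rceil$ calls. Stop the method if this budget is about to be exceeded. If Theorem 1(a) applied with $K'$, the original method would fail with probability at least $3/4-1/10>1/2$. Therefore $\kappa<C\delta^{-2}(K'+\log Q)^3\log Q$, which gives the claim. ∎

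## 5 New Method: Byz-LAMP

The server holds its model fixed during a batch of $T$ rounds. In each round, one client takes an approximate proximal step with a matrix stepsize $Y_t$ and returns the gradient at the resulting point. The server normalizes the reply and enlarges the stepsize in directions where replies accumulate.

Set
$$\gamma:=1-2\delta,\qquad\varepsilon:=\frac\gamma{40},\qquad\nu:=\frac1{\varepsilon\mu},\qquad\tau:=\frac\nu{1+\varepsilon},\qquad\eta:=\frac{\tau\log T}{\varepsilon^2T}.$$
We always take $T\ge3$ with $T\ge\varepsilon^{-3}\log T$, so that $\tau/T\le\eta\le\varepsilon\tau$.

> **Algorithm 1 (Byz-LAMP).** Input: $x^0$, a bound $R\ge\|x^0-x^\star\|$, and integers $T,J$.
>
> For $j=0,\dots,J-1$:
>
> 1. Set $A_0=0$ and $R_j=(1-\gamma^2/32)^jR$.
> 2. For $t=1,\dots,T$:
>    - Set $\Phi_{t-1}=T+\operatorname{tr}(e^{A_{t-1}}-I)$, $\ W_t=\tau(e^{A_{t-1}}-I)/\Phi_{t-1}$ and $Y_t=\eta I+W_t$.
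>    - Sample $m\in[M]$ uniformly and send it $(x^j,W_t)$.
>    - *(Local training.)* For $\psi(u):=f_m(x^j+Y_t^{1/2}u)+\frac12\|u\|^2$, the client finds $u$ with $\|\nabla\psi(u)\|\le\varepsilon\|u\|$. It returns $h_t=\nabla f_m(x^j+Y_t^{1/2}u)$.
>    - Set $w_t=h_t/\|h_t\|_{Y_t}$, or $w_t=0$ if the reply is zero or missing.
>    - Set $A_t=A_{t-1}+\varepsilon\eta\,w_tw_t^\top$.
> 3. Set $D^j=\frac{\sqrt\nu}T\sum_{t=1}^Tw_t$ and $x^{j+1}=x^j-\frac{\gamma R_j}8D^j$.

By construction, $W_t\succeq0$, $\operatorname{tr}W_t\le\tau$ and $\|Y_t\|\le\nu$.

## 6 Convergence Results

### 6.1 Three technical lemmas

The first lemma shows that the trace bound makes local training cheap.

**Lemma 1.** *Let $f_m$ be convex and $L$-smooth, and let $Y=\eta I+W$ with $W\succeq0$ and $\operatorname{tr}W\le\tau$. The local problem in Algorithm 1 can be solved with*
$$O\!\left(\left(1+\sqrt{L\eta}+\big(L\tau\log(2+L\tau)\big)^{1/3}\right)\log\frac{2+L\eta+L\tau}{\varepsilon}\right)\ \text{calls}.$$

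The second lemma limits the total weight that the replies can put in any direction.

**Lemma 2.** *For arbitrary replies, every batch satisfies $\ \nu\,\big\|\frac1T\sum_{t=1}^Tw_tw_t^\top\big\|\le1+4\varepsilon$.*

The third says that a typical regular reply uses almost its whole share of that weight in the direction of the error.

**Lemma 3.** *Let $e:=x^j-x^\star\ne0$ and $\rho:=\|e\|/\sqrt\nu$. Suppose the client $m$ of round $t$ is regular, follows the protocol, and satisfies*
$$\|g_m\|_{Y_t}\le\varepsilon\rho,\qquad|\langle g_m,e\rangle|\le\varepsilon\rho^2.\tag{1}$$
*Then $\langle w_t,e\rangle\ge(1-5\varepsilon)\rho$.*

Together, Lemmas 2 and 3 leave a Byzantine minority too little weight to cancel the regular replies.

### 6.2 Main theorem

**Theorem 2.** *Let Assumption 1 hold and let $\delta<1/2$. If the adversary is adaptive, assume also that $T\ge\delta M/\varepsilon$. With probability at least $1-Je^{-2\varepsilon^2T}$,*
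$$\|x^J-x^\star\|\le\Big(1-\frac{\gamma^2}{32}\Big)^JR+r,\qquad r^2:=\frac1{\varepsilon^5\mu^2}\left(2\sigma_\star^2+\frac{\zeta_\star^2\log T}{\varepsilon^2T}\right).$$
*The method uses $JT$ participations. The number of local steps in each is*
$$K=O_\delta\!\left(\Big((\kappa\log\kappa)^{1/3}+\sqrt{\kappa\log T/T}\Big)\log\kappa\right).$$

The proofs are in Appendices B and C. For large $T$ the limiting error is $O_\delta(\sigma_\star/\mu)$, with no dependence on $d$ or $\kappa$. For fixed $\delta$ this order is optimal, because an error of $\Omega(\sqrt\delta\,\sigma_\star/\mu)$ is unavoidable already in one dimension [3].

**Corollary 2 (The threshold).** *Fix $\delta\in(0,1/2)$. Consider uniform sampling, a static adversary and $\zeta_\star=0$.*

*(i) For every $M$, taking $K=O(\kappa^{1/3}\log^{4/3}\kappa)$ and $P=O(\kappa^{1/3}\log\kappa)$ suffices to halve the distance to $x^\star$ with probability $0.9$.*

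*(ii) If $K\le\kappa^{1/3-a}$ for a fixed $a>0$ and $\kappa$ is large, every method needs $P\ge\min\{M,\exp(\Omega(\kappa^{3a/4}))\}$.*

*Proof.* For (i), apply Theorem 2 with $T=\Theta_\delta(\kappa^{1/3}\log\kappa)$ and $J=O_\delta(1)$. For (ii), if $P\le M$, then Corollary 1 gives $\log(KP)=\Omega(\kappa^{3a/4})$. ∎

**Corollary 3 (Adaptive adversary).** *Fix $\delta\in(0,1/2)$. Byz-LAMP uses $\widetilde O(M\kappa^{1/3}+\sqrt{M\kappa})$ calls per halving of its error bound, down to radius $O_\delta(\sigma_\star/\mu)$. For $\kappa^{1/3}\le M\le\kappa^{O(1)}$ this is optimal up to logarithms, even among methods that choose their clients freely.*

*Proof.* For the upper bound, take $T=\widetilde\Theta_\delta(M)$ with $T\ge M\log T$ and use $\zeta_\star^2\le M\sigma_\star^2$. For the lower bound, apply Theorem 1(b) with $K=\lfloor c(\delta^2\kappa/\log(M\kappa))^{1/3}\rfloor$ for a small constant $c$, and $Q=\lfloor\delta MK/2\rfloor$. Finally, $\sqrt{M\kappa}\le M\kappa^{1/3}$ when $M\ge\kappa^{1/3}$. ∎

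## 7 Concluding Remarks

### 7.1 Summary

With a constant fraction of Byzantine clients and arbitrary heterogeneity, local training decides whether learning from a large population has polynomial cost. The required number of local steps is $\kappa^{1/3}$, up to logarithms.

### 7.2 Limitations and future directions

- Clients upload one vector, but they download a matrix of rank below $T$. We do not know whether this can be avoided at the threshold.
- We count exact oracle calls and participations. We do not analyze arithmetic cost, and we treat the Gaussian average in Appendix C as exact.
- The dependence on $\delta$ is not tight. In particular, the radius $r$ does not shrink as $\delta\to0$.
- For $K=1$ under uniform sampling, we do not have a method that matches the lower bound $\widetilde\Omega(M\kappa^{1/3})$.

## Appendix A. Proof of Theorem 1

Auxiliary symbols are local to each appendix.

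**STEP 1 (Random data).** Set
$$b=\lceil98\log(20Q)\rceil,\quad n=8(K+b),\quad N_0=\lceil20n/\delta\rceil,\quad N=bN_0,\quad\Lambda=196N^2n.$$
We work in the Euclidean space $E=\{v\in\mathbb R^N:\sum_iv_i=0\}$, with $x^0=0$.

Split $[N]$ into $b$ blocks of size $N_0$. Let $B$ contain one uniform index from each block, chosen independently, and put
$$p:=\tfrac1b\mathbf 1_B-\tfrac1N\mathbf 1\in E.$$
Then $\|p\|^2=1/b-1/N$ and $\|p\|_\infty\le1/b$.

Independently of $B$, give each client $m$ a table of cells $(i,j)\in[N]\times[n]$. Each cell is *present* independently with probability $1/N$. Client $m$ has three kinds of affine functions on $E$, called *pieces*:

- **gates** $v\mapsto7Nv_i+7+j/n$, one for each present cell $(i,j)$;
- **walls** $v\mapsto7\langle s,v\rangle$, for $s\in[-1,1]^N$;
- **floors** $v\mapsto2+\langle s,v\rangle$, for $s\in[-1,1]^N$.

Let $\mathcal A_m$ be the convex hull of these pieces, and let $P_m$ be their pointwise maximum. Every $a\in\mathcal A_m$ has $\|\nabla a\|\le7N$.

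**STEP 2 (The losses).** Define
$$F_m(v)=\max_{a\in\mathcal A_m}\Big[a(v)-\frac{\|\nabla a\|^2}{2\Lambda}\Big]+\frac b2\|v\|^2,$$
$$f_m(v)=\max_{a\in\mathcal A_m}\Big[a(v)-\big(a(p)-1\big)_+-\frac{\|\nabla a\|^2}{2\Lambda}\Big]+\frac b2\|v\|^2 .$$
Each bracket has the form $\langle\nabla a,v\rangle+c(a)-\|\nabla a\|^2/(2\Lambda)$ with $c$ concave. Each maximum is therefore the conjugate of a $1/\Lambda$-strongly convex function. So $F_m$ and $f_m$ are $b$-strongly convex and $(\Lambda+b)$-smooth. The function $F_m$ does not depend on $B$.

Every $f_m$ is minimized at $x^\star:=\Lambda p/(\Lambda+b)$. Indeed, $a(v)-(a(p)-1)_+\le1+\langle\nabla a,v-p\rangle$, and hence
$$f_m(v)\le U(v):=1+\frac\Lambda2\|v-p\|^2+\frac b2\|v\|^2 .$$
The floor with $s=-bx^\star$ has $\nabla a=\Lambda(x^\star-p)$ and $a(p)\ge2-b\|p\|^2\ge1$. It attains this bound at $v=x^\star$. Since the two differentiable functions touch there, $\nabla f_m(x^\star)=\nabla U(x^\star)=0$.

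Declare client $m$ regular if none of its present cells lies in a row $i\in B$. Regular clients hold $f_m$, and the others hold $F_m$. In case (b), the adversary also captures any client at its $(K+1)$-th call and answers with $F_m$ from then on. This requires at most $Q/K\le\delta M/2$ captures.

A client is non-regular with probability at most $nb/N\le\delta/20$. By Markov's inequality, at most $\delta M/2$ clients are non-regular with probability at least $9/10$. We call such an instance *legal*.

**STEP 3 (When the two losses agree).** Let $a$ attain the maximum in $F_m(v)$, and write it as a convex combination of pieces. By first-order optimality, $a$ maximizes the linear functional
$$a'\mapsto a'(v)-\langle\nabla a,\nabla a'\rangle/\Lambda$$
over $\mathcal A_m$. So does every piece with positive weight in $a$. The second term has absolute value at most $49N^2/\Lambda=1/(4n)$. Hence every such piece is *nearly active*, meaning that its value at $v$ is at least $P_m(v)-1/(2n)$. In particular, $F_m(v)$ and $\nabla F_m(v)=\nabla a+bv$ are determined by the nearly active pieces.

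Suppose now that
$$P_m(v)\ge3+\|v\|_1.\tag{2}$$
Then no floor is nearly active, so $a$ is a convex combination of gates and a single wall $7\langle s,\cdot\rangle$. We take $s=0$ if no wall is used.

The gates of a regular client take the values $j/n\le1$ at $p$. If in addition
$$\langle s,p\rangle\le1/7,\tag{3}$$
then $a(p)\le1$, and so $f_m(v)=F_m(v)$. Since $f_m\le F_m$ everywhere, the gradients agree as well.

**STEP 4 (Condition (2) holds for $K$ calls).** Consider the *reference run*, in which every client answers with $F_m$. This run is independent of $B$.

If $\|v\|_1\ge1/2$, then (2) follows from $P_m(v)\ge7\|v\|_1$. Otherwise the negative entries of $v$ have total magnitude below $1/4$, so more than $N/2$ indices satisfy $v_i\ge-1/(2N)$. Call $7Nv_i+7+j/n$ the *height* of cell $(i,j)$. More than $nN/2$ cells then have height at least $7/2$, and (2) holds if any of them is present.

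We answer each of the first $K$ calls to a client by inspecting its table in two stages.

1. *Search.* Inspect the uninspected cells in order of decreasing height until a present one is found. Let $H$ be its height.
2. *Completion.* Inspect all remaining cells of height at least $H-1/(2n)$.

The completion inspects at most $N$ cells, because heights within a row are $1/n$ apart. Since $P_m(v)\ge H$, all nearly active gates are now known, and so is the answer. If a search exhausts the table, the answer is known too. For calls after the $K$-th, inspect the whole table.

The transcript depends on the tables only through inspected cells. Thus the outcomes of one client's search inspections form an i.i.d. Bernoulli$(1/N)$ sequence, which we extend by independent variables if necessary. By Chernoff's bound, its first $nN/4$ terms contain at least $n/8\ge K$ ones, except with probability $e^{-n/32}$.

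On that event, the first $K$ calls inspect at most $nN/4+KN<nN/2$ cells. So at every call with $\|v\|_1<1/2$, the search stops before the cells of height at least $7/2$ are exhausted, and (2) holds.

At most $Q$ clients are contacted. Hence (2) holds at the first $K$ calls to every client, except with probability $Qe^{-n/32}\le1/20$.

**STEP 5 (The real run equals the reference run).** At each of these calls, choose $s$ as a function of the query point and the client's table. It is then independent of $B$. Given $s$, the quantity $\langle s,p\rangle$ is an average of $b$ independent centered variables, each ranging over an interval of length $2$.

By Hoeffding's inequality, (3) fails at some call with probability at most $Qe^{-b/98}\le1/20$. If (2) and (3) always hold, Step 3 and induction over the calls show that the two runs coincide.

**STEP 6 (The output is wrong).** Let $R_0=\|x^\star\|$, which does not depend on $B$. Fix a point $\hat x$, and let $q$ be the probability over $B$ that $\|\hat x-x^\star\|<R_0/2$.

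If this holds for two independent draws $B$ and $B'$, then $\|p-p'\|<\|p\|$. Since $\|p-p'\|^2=2(b-|B\cap B'|)/b^2$, we get $|B\cap B'|>b/2$. The expected overlap is $b/N_0$, so $q^2\le2/N_0$ and $q\le1/20$. This bound applies to the output of the reference run, which is independent of $B$.

Altogether, with probability at least $1-\frac1{10}-\frac3{20}=\frac34$, the instance is legal and the error is at least $R_0/2$. Hence some legal instance has failure probability at least $3/4$.

Finally,
$$(\Lambda+b)/b=1+196\,bN_0^2n\le C\delta^{-2}(K+\log Q)^3\log Q\le\kappa .$$
Rescaling arguments and function values gives the prescribed $\mu$ and $R$. ∎

## Appendix B. Analysis of Byz-LAMP

### B.1 Proof of Lemma 2

Since $\|w_t\|_{Y_t}\le1$, the matrix $X=\varepsilon\eta w_tw_t^\top$ satisfies $0\preceq X\preceq\varepsilon I$. Thus $e^X\preceq I+(1+\varepsilon)X$. The Golden–Thompson inequality $\operatorname{tr}e^{A+X}\le\operatorname{tr}(e^Ae^X)$ gives
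$$\Phi_t-\Phi_{t-1}\le(1+\varepsilon)\varepsilon\eta\;w_t^\top e^{A_{t-1}}w_t .$$
Because $\Phi_{t-1}\ge T\ge\tau/\eta$, we have
$$e^{A_{t-1}}=I+\frac{\Phi_{t-1}}\tau W_t\preceq\frac{\Phi_{t-1}}\tau Y_t .$$
Hence $\Phi_t\le\Phi_{t-1}\big(1+(1+\varepsilon)\varepsilon\eta/\tau\big)$, and therefore
$$\|A_T\|\le\log\Phi_T\le\log T+(1+\varepsilon)\varepsilon\eta T/\tau .$$
Dividing by $\varepsilon\eta T$ yields $\|\frac1T\sum_tw_tw_t^\top\|\le(1+2\varepsilon)/\tau$. Multiplying by $\nu=(1+\varepsilon)\tau$ finishes the proof. ∎

### B.2 Proof of Lemma 3

We drop the indices and write $\omega=\|u\|$ and $\bar\omega=\max\{\rho,\omega\}$. Strong convexity gives
$$\langle h-g,\ e+Y^{1/2}u\rangle\ge\mu\|e+Y^{1/2}u\|^2\ge\mu\nu(\rho-\omega)_+^2=\frac{(\rho-\omega)_+^2}\varepsilon .$$
Since $\nabla\psi(u)=Y^{1/2}h+u$ has norm at most $\varepsilon\omega$,
$$-\langle Y^{1/2}h,u\rangle\ge(1-\varepsilon)\omega^2,\qquad\|h\|_Y\le(1+\varepsilon)\bar\omega .$$
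Combining these bounds with (1), we obtain
$$\langle h,e\rangle\ge(1-\varepsilon)\Big[\frac{(\rho-\omega)_+^2}\varepsilon+\omega^2\Big]-2\varepsilon\rho\bar\omega .$$
The bracket is at least $(1-\varepsilon)\rho\bar\omega$. This is clear for $\omega\ge\rho$, and for $\omega<\rho$ its minimum is $\rho^2/(1+\varepsilon)$.

So $\langle h,e\rangle\ge(1-4\varepsilon)\rho\bar\omega>0$. Dividing by $\|h\|_Y$ proves the claim. ∎

### B.3 Proof of Theorem 2

**STEP 1 (Most rounds are good).** Consider a batch with $\|e\|>r$, where $e=x^j-x^\star$. Call a round *good* if the hypotheses of Lemma 3 hold.

The matrix $Y_t$ is fixed before the client is drawn, and
$$\frac1M\sum_{m\in\mathcal G}\|g_m\|_{Y_t}^2\le\eta\zeta_\star^2+\tau\sigma_\star^2,\qquad\frac1M\sum_{m\in\mathcal G}\langle g_m,e\rangle^2\le\sigma_\star^2\|e\|^2 .$$
By Markov's inequality, the conditional probability of drawing a regular client that violates (1) is at most
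$$\frac{\nu^2}{\varepsilon^2\|e\|^2}\left(2\sigma_\star^2+\frac{\zeta_\star^2\log T}{\varepsilon^2T}\right)=\frac{\varepsilon r^2}{\|e\|^2}\le\varepsilon .$$
The conditional probability of drawing a client that the adversary already controls is at most $\delta$. By the Azuma–Hoeffding inequality, these two events occur in at most $(\delta+2\varepsilon)T$ rounds, except with probability $e^{-2\varepsilon^2T}$.

An adaptive adversary spoils at most $\delta M\le\varepsilon T$ further rounds by capturing a client after it is drawn. So the fraction $\pi$ of good rounds is at least $1-\delta-3\varepsilon$. We take a union bound over the $J$ batches.

**STEP 2 (A descent direction).** Put $p_t=\langle w_t,e\rangle/\rho$. Lemma 2 gives $\frac1T\sum_tp_t^2\le1+4\varepsilon$. It also gives $\|D^j\|\le2$ in every batch. Use the identity
$$p_t=\tfrac12(1+p_t)^2-\tfrac12(1+p_t^2).$$
Its first term is always nonnegative, and by Lemma 3 it is at least $2-10\varepsilon$ in good rounds. Therefore
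$$\frac{\langle D^j,e\rangle}{\|e\|}=\frac1T\sum_tp_t\ge\pi(2-10\varepsilon)-1-2\varepsilon\ge\gamma-18\varepsilon\ge\frac\gamma2 .$$

**STEP 3 (The recursion).** Let $d_j=\|x^j-x^\star\|$. We show by induction that $d_j\le R_j+r$.

If $d_j\le r$, then $d_{j+1}\le r+\gamma R_j/4\le r+R_{j+1}$. Otherwise Step 2 gives
$$d_{j+1}^2\le d_j^2-\frac{\gamma^2}8R_jd_j+\frac{\gamma^2}{16}R_j^2 .$$

- If $d_j\le R_j$, the right side is a convex function of $d_j$ that is at most $R_{j+1}^2$ at both $0$ and $R_j$. So $d_{j+1}\le R_{j+1}$.
- If $d_j>R_j$, the right side is at most $(d_j-\gamma^2R_j/32)^2$. So $d_{j+1}\le R_{j+1}+r$.

The bound on $K$ follows from Lemma 1, since $L\tau\le\kappa/\varepsilon$ and $L\eta\le\kappa\log T/(\varepsilon^3T)$. ∎

## Appendix C. Proof of Lemma 1

The function $\psi$ is $1$-strongly convex. With $\alpha:=1+L\eta$, it satisfies
$$\psi(u+z)\le\psi(u)+\langle\nabla\psi(u),z\rangle+\tfrac12\big(\alpha\|z\|^2+L\|z\|_W^2\big).\tag{4}$$
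Let $u^\star$ be its minimizer and $\psi^\star$ its minimum. Let $n$ be the smallest integer with $n\ge16\sqrt\alpha$ and $n^3\ge3136\,L\tau\log n$, and put $a=4/n$.

**STEP 1 (One phase).** Given $u^0$ and a positive number $\Delta\ge\psi(u^0)-\psi^\star$, we use $O(n)$ calls to find a point with gap at most $3\Delta/4$.

Set $\ell=\psi(u^0)-\Delta/2$, $P_0=\mathbb R^d$ and $z^0=u^0$. Let $\xi=sW^{1/2}\omega$, where $\omega$ is a standard Gaussian vector and $s^2=2\Delta/\tau$. For $k=1,\dots,n$, define
$$q^k=(1-a)u^{k-1}+az^{k-1},$$
$$P_k=P_{k-1}\cap\{z:\psi(q^k)+\langle\nabla\psi(q^k),z-q^k\rangle\le\ell\},$$
$$z^k=\mathbb E\,\Pi_k,\qquad\text{where }\Pi_k\text{ is the projection of }u^0+\xi\text{ onto }P_k .$$
Let $u^k$ be the better of $u^{k-1}$ and $(1-a)u^{k-1}+az^k$. If $P_k$ is empty, stop and return $u^{k-1}$.

If $\psi^\star>\ell$, the gap is already below $\Delta/2$ and never increases. So assume $\psi^\star\le\ell$. Then $u^\star\in P_k$ for all $k$. Since $z^k\in P_k$, convexity and (4) at the point $q^k$ give
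$$\psi(u^k)-\ell\le(1-a)\big(\psi(u^{k-1})-\ell\big)+\frac{a^2}2\Big(\alpha\|z^k-z^{k-1}\|^2+L\|z^k-z^{k-1}\|_W^2\Big).\tag{5}$$

**STEP 2 (The points $z^k$ move little).** Define
$$\phi_k(\omega)=\tfrac12\operatorname{dist}^2(u^0+\xi,P_k)-\tfrac12\operatorname{dist}^2(u^0+\xi,P_{k-1}).$$
Because the sets are nested and contain $u^\star$,
$$\phi_k\ge\tfrac12\|\Pi_k-\Pi_{k-1}\|^2,\qquad\sum_{k=1}^n\phi_k\le\tfrac12\|u^0+\xi-u^\star\|^2 .$$
We have $\|u^0-u^\star\|^2\le2\Delta$, $\ \mathbb E\|\xi\|^2\le2\Delta$ and $\mathbb E\|\xi\|^4\le12\Delta^2$. It follows that $\sum_k\mathbb E\phi_k\le2\Delta$ and $(\mathbb E\phi_k^2)^{1/2}\le6\Delta$.

So at least $n/2$ indices satisfy $\mathbb E\phi_k\le4\Delta/n$. Call them *good*. For a good index, Jensen's inequality gives
$$\|z^k-z^{k-1}\|^2\le8\Delta/n .$$

The movement in the $W$-seminorm is much smaller. We have $\nabla_\omega\phi_k=sW^{1/2}(\Pi_{k-1}-\Pi_k)$, so Gaussian integration by parts yields
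$$sW^{1/2}(z^{k-1}-z^k)=\mathbb E[\omega\,\phi_k].$$
Fix a unit vector $v$, and put $G=\langle v,\omega\rangle$ and $\lambda=2\sqrt{\log n}$. Then $\mathbb E(G-\lambda)_+^2\le e^{-\lambda^2/2}=n^{-2}$. Since $\phi_k\ge0$, for a good index we get
$$\mathbb E[G\phi_k]\le\lambda\,\mathbb E\phi_k+\big(\mathbb E(G-\lambda)_+^2\big)^{1/2}\big(\mathbb E\phi_k^2\big)^{1/2}\le\frac{14\Delta\sqrt{\log n}}n .$$
Taking the supremum over $v$ gives
$$\|z^k-z^{k-1}\|_W^2\le\frac{98\,\tau\Delta\log n}{n^2}.$$

**STEP 3 (Progress).** For a good index, the last term of (5) is at most
$$a\Delta\Big(\frac{16\alpha}{n^2}+\frac{196\,L\tau\log n}{n^3}\Big)\le\frac{a\Delta}8 .$$
Thus $(\psi(u^k)-\ell-\Delta/8)_+$ shrinks by the factor $1-a$ at good indices and never increases. It follows that
$$\psi(u^n)-\ell\le\frac\Delta8+e^{-2}\cdot\frac{3\Delta}8\le\frac\Delta4 .$$
So $\psi(u^n)\le\psi(u^0)-\Delta/4$, and the new gap is at most $3\Delta/4$.

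**STEP 4 (Restarts).** If $\nabla\psi(0)=0$, return $u=0$. Otherwise start from $u=0$ with $\Delta=\frac12\|\nabla\psi(0)\|^2$, and multiply $\Delta$ by $3/4$ after each phase.

The function $\psi$ is $\Lambda$-smooth with $\Lambda=\alpha+L\tau$, so the initial $\Delta$ is at most $\Lambda^2\|u^\star\|^2/2$. After $i$ phases,
$$\|u-u^\star\|^2\le(3/4)^i\Lambda^2\|u^\star\|^2 .$$
After $O(\log(2\Lambda/\varepsilon))$ phases we therefore have $\|u-u^\star\|\le\varepsilon\|u^\star\|/(2\Lambda)$. Then $\|\nabla\psi(u)\|\le\varepsilon\|u^\star\|/2\le\varepsilon\|u\|$, as required. ∎
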